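# Optimization Is Cheaper than Gradient Estimation over a Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex optimization in $d$ dimensions when $K$ clients send stochastic gradients, of norm at most $B$ and variance at most $\sigma^2$, through a Gaussian multiple access channel (MAC). Schemes for this problem are designed to estimate the gradient as well as the channel allows. We ask whether that is the right goal, and show that it is not. Let $\lambda=\ln(1+B^2/(K\sigma^2))$. At low SNR, with a large number $N$ of channel uses, the min-max mean square error of gradient estimation has order $d\lambda\,\sigma^2/(N\,\mathrm{SNR})$. The square of the min-max optimization error on domains of diameter $D$ has order $(d\ln(1+\lambda)+\lambda)\,D^2\sigma^2/(N\,\mathrm{SNR})$. Both rates are tight up to universal constants, and the saving can be a factor of order $d$. The optimal scheme rests on a logarithmic compander, an analogue of floating-point numbers, which we construct for every convex body.

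## I. Introduction

In over-the-air optimization, a server minimizes an unknown function using gradient estimates that reach it as a noisy sum of the clients' transmissions. Jha [1] formulated the min-max problem for the Gaussian MAC and derived upper bounds by reducing it to distributed mean estimation. The lower bound in [1] depends only on the noise level $\sigma$, while the upper bounds also involve the norm bound $B$. We determine the true dependence on $B$ at low SNR, and find that the reduction to mean estimation is itself lossy.

Table I summarizes the results. As functions of $\lambda$, the cost per coordinate is exponential for analog transmission, linear for the best gradient estimator, and logarithmic for the best optimization protocol. Optimization also pays an additive $\lambda$, but only once for the whole vector. The three costs have the same order when $K\ge B^2/\sigma^2$.

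**Table I.** Values of $\rho_0$ for which the error has order $D\sigma\sqrt{\rho_0/(N\,\mathrm{SNR})}$, for large $N$ and $\mathrm{SNR}\le\min\{1,K/\lambda\}$. The last three entries are tight.

| Lower bound of [1] | Analog schemes (upper bound from [1]) | $D\times$ gradient estimation error | Optimization |
|:-:|:-:|:-:|:-:|
| $d/K$ | $d(e^{\lambda}-1)$ | $d\lambda$ | $d\ln(1+\lambda)+\lambda$ |
| | Theorem V.1 | Theorems III.2, IV.2 | Theorems III.1, IV.3 |

The difficulty comes from rare large deviations. A variance bound permits them at about $\lambda$ scales above $\sigma\sqrt K$, and a client cannot tell whether its sample is one. An estimator must therefore be sent $d$ digits at every scale. An optimizer needs accuracy only along the nearly optimal part of the domain, but the clients do not know that part either. We show that a single message of $O(d\ln\lambda)$ bits serves all such parts at once. It describes the sum of the centroids of Gibbs measures on the domain, one for each scale. Each centroid is a monotone function of the gradient, so the terms cannot cancel.

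The closest works are [1], its single-client predecessor [2], and [3]. The digital scheme of [1], built on the Wyner–Ziv estimators of [3], has error proportional to $\sqrt{B\sigma}$. It requires $K\ge dB^2/\sigma^2$ and an SNR of order $K$ or more, so at low SNR the best bound in [1] is the analog one. Lee, Barnes and Özgür [4] treat estimation over the MAC for Gaussian and Bernoulli data. Lau and Scarlett [5] proved that scalar one-bit mean estimation pays a logarithmic penalty when only the variance is bounded. Our estimation bound is a relative of theirs, with a penalty for every coordinate.

For noiseless links, logarithmic quantizers have been applied to the norm [7] and to individual coordinates [8]. It is also known that, in non-Euclidean geometries, optimization can need fewer bits than recovering a gradient [6]. The protocols of [6] still go through unbiased gradient estimators. We know of no earlier separation from the best such estimator, and of no compander for general convex domains.

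Section II describes the model, and Section III states the lower bounds. Sections IV and V cover our schemes and analog schemes. Section VI contains the proofs, and Section VII concludes.

## II. Setup

We use the model of [1]. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. The letter $Z$ denotes a standard Gaussian vector, and $\mathbb B=\{g\in\mathbb R^d:\|g\|\le B\}$.

### A. Functions and gradient estimates

The domain $\mathcal X\subset\mathbb R^d$ is a known compact convex set of diameter at most $D$. The function $f$ is convex and differentiable on $\mathcal X$, with
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$
At a query $x$, the clients draw fresh independent vectors satisfying
$$\mathbb E\hat g_k=\nabla f(x),\qquad \mathbb E\|\hat g_k-\nabla f(x)\|^2\le\sigma^2,\qquad \hat g_k\in\mathbb B,$$
where $0<\sigma\le B$.

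### B. Communication schemes and the channel

We normalize the noise variance to one. A round consists of one query and $\ell$ channel uses, with output
$$Y=\sum_{k=1}^K\varphi_k(\hat g_k,U)+Z\in\mathbb R^\ell .$$
Here $U$ is public randomness, drawn afresh in each round. As in [1], an encoder sees only its current sample and $U$, and must meet the power constraint on every instance. Constant gradient estimates are admissible, so this means
$$\mathbb E\|\varphi_k(g,U)\|^2\le \ell P\quad\text{for all }g\in\mathbb B. \tag{1}$$
We write $\mathrm{SNR}=KP$ and usually suppress $U$.

The server may use all past values of $(Y,U)$. In [1] these first pass through an arbitrary decoder into $\mathbb R^d$. That decoder may be a measurable injection, so the two models are equivalent.

### C. Optimization and estimation over the MAC

Let $\mathcal E^*(N)$ be the min-max value of $\mathbb Ef(\hat x)-\min_{\mathcal X}f$ over protocols with at most $N$ channel uses, maximized over $\mathcal X$. This is the quantity studied in [1]. Let $\mathcal R^*(N)$ be the min-max root mean square error for estimating $\nabla f(x)$ by repeatedly querying a fixed $x$, with at most $N$ channel uses.

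Throughout,
$$s=\sigma\sqrt K,\qquad \Delta=B^2/s^2,\qquad \lambda=\ln(1+\Delta),\qquad r=d\ln(1+\lambda)+\lambda .$$
"For large $N$" means above a threshold that depends only on $d,K,P,B,\sigma,L,D$.

## III. Preliminaries and information-theoretic lower bounds

### A. A benchmark from prior results

For $\mathrm{SNR}\le1$, the lower bound of [1, Theorem III.3] has order $D\sigma\sqrt{d/(KN\,\mathrm{SNR})}$. Scaled transmission, $\varphi_k(g)=\sqrt{dP}\,g/B$, with projected stochastic gradient descent (PSGD) achieves [1, Theorem V.3]
$$\frac{\sqrt2D}{\sqrt{KN}}\sqrt{d\sigma^2+\frac{dB^2}{\mathrm{SNR}}}+\frac{dLD^2}{2N}. \tag{2}$$
The gap between these bounds is a factor $B/\sigma$.

### B. Lower bounds

**Theorem III.1.** *For every SNR and for large $N$,*
$$\mathcal E^*(N)^2\ \ge\ \frac{cD^2\sigma^2}{KN}\left(\frac{d\ln(1+\lambda)}{\ln(1+P)}+\frac{\lambda}{P}\right)\ \ge\ \frac{cD^2\sigma^2\,r}{N\,\mathrm{SNR}} .$$

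**Theorem III.2.** *For every SNR and for large $N$,*
$$\mathcal R^*(N)^2\ \ge\ \frac{c\,\sigma^2}{KN}\cdot\frac{d\lambda}{\ln(1+P)}\ \ge\ \frac{c\,\sigma^2\,d\lambda}{N\,\mathrm{SNR}} .$$

*Remark 1.* Suppose that a scheme decodes the gradient with root mean square error $\alpha$ and bias $\beta$. Averaging $T$ rounds shows that $\alpha/\sqrt T+\beta\ge\mathcal R^*(T\ell)$. The general convergence bound of [1, Lemma III.2] is at least $D(\alpha/\sqrt T+\beta)$. It can therefore never certify an error below $D\mathcal R^*(N)$.

## IV. A companded communication scheme

In this section $\lambda\ge2$. Smaller values are covered in Section V.

### A. Warm-up scheme: `FX-OTA`

This scheme adds fixed-point numbers over the air, in the spirit of lattice computation codes [11]. Fix an accuracy $0<a\le B$. Put $J=\lceil\log_2(B/a)\rceil$ and $n=d(J+1)$.

*a) Digits.* A client writes its vector $g\in\mathbb B$ as
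$$\frac{\sqrt d}{a}\,g=e+\sum_{j=0}^J2^jz_j ,$$
with $e\in[0,1)^d$, $z_j\in\{0,1\}^d$ for $j<J$, and $z_J\in\mathbb Z^d$. Then $\|z_J\|\le2\sqrt d$. Let $z=(z_0,\dots,z_J)\in\mathbb Z^n$.

*b) Transmission.* Let $\mathbf H$ be a public $n\times n$ matrix with independent entries uniform on $[0,1)$. The client sends $e$, followed by $100\,(z,\mathbf Hz\bmod1)$. The second vector lies in the lattice
$$\mathcal L=100\,\{(v,\mathbf Hv+v'):v,v'\in\mathbb Z^n\}.$$

*c) Decoding.* The server rounds the second part of its output to the nearest point of $\mathcal L$ and reads off the digit sums. It combines them linearly with the noisy sum of the vectors $e$.

**Lemma IV.1.** *`FX-OTA` needs at most $Cn$ channel uses and energy $Cn$ per client. For any inputs in $\mathbb B$, its estimate of their sum is unbiased and has mean square error at most $2a^2$.*

**Theorem IV.2.** *If $\lambda\ge2$ and $\mathrm{SNR}\le K$, then $\mathcal R^*(N)^2\le C\sigma^2d\lambda/(N\,\mathrm{SNR})$ for large $N$.*

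### B. Companded scheme: `CP-OTA`

Our main scheme runs `FX-OTA` in only a $1/\lambda$ fraction of the rounds. A linear change of variables (Section VI-E) lets us assume that $\mathcal X$ has diameter at most $1$ and contains a ball of radius $1/(3d)$. We write $w(F)=\mathbb E\max_{x\in F}\langle Z,x\rangle$ for the Gaussian width.

*a) The compander.* For $h>0$, let $c_h(g)$ and $\Sigma_h(g)$ be the mean and covariance of the density proportional to $\exp(-d\langle g,x\rangle/h)$ on $\mathcal X$. These are the measures behind the entropic barrier [12]. Define
$$\Psi(g)=\sum_{h\in\mathcal H}c_h(g),\qquad \mathcal H=\{2^js:0\le j\le\lceil\log_2(2B/s)\rceil\}.$$
On a symmetric interval, $\Psi(g)$ behaves like a multiple of $\mathrm{sign}(g)\log(1+|g|/s)$.

*b) The message.* Fix a maximal $s$-separated subset $\mathcal G$ of $\mathbb B$. A client rounds $\hat g$ to the nearest $q\in\mathcal G$, so that $\|\hat g-q\|\le s$. Its message has three parts.

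- **The colour of $q$.** Colour $\mathcal G$ greedily with $9^d$ colours, so that distinct points of one colour are more than $4s$ apart. This is the binning idea of [3], [13].
- **The label of $q$.** Put $\nu=\lambda^{-48}/2500$. Split the range of $\Psi$ into at most $(1+4|\mathcal H|/\nu)^d$ cells of diameter at most $\nu$. The label is the cell containing $\Psi(q)$.
- **The sketch $b(q)=s\lfloor\mathbf\Gamma q/s+\omega\rfloor$.** Here $m=\lceil d/\lambda\rceil$, the matrix $\mathbf\Gamma$ is $\sqrt d$ times the first $m$ rows of a Haar orthogonal matrix, and $\omega$ is uniform on $[0,1)^m$. Both are public. The shared dither is a form of the correlated sampling in [3].

The vector $b(q)/s\in\mathbb Z^m$ has norm at most $\sqrt m(1+\sqrt{\lambda\Delta})$, so it takes at most $e^{Cm\lambda}\le e^{C(d+\lambda)}$ values. The messages therefore fit in an alphabet of size $M\le e^{Cr}$. We enlarge it if needed so that $M\ge25\lambda^3\Delta$.

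*c) Transmission.* A round has three segments.

1. All clients send $\sqrt d(\hat g_k-q_k)/s$. Rescaling the output gives $S'=\sum_k(\hat g_k-q_k)+sZ/\sqrt d$.
2. The clients convey the histogram of their messages. If $K\le M$, each uses its own slot of length $C\ln M$ and a $\pm1$ code with maximal error probability at most $M^{-3}/4$. If $K>M$, each message value gets one channel use. A client then sends a pulse of height $\sqrt{C\ln M}$ at its value, and the server rounds to integer counts. In both cases, for $C$ large enough,
$$\mathbb E\,\|\text{histogram error}\|_1^2\le1/M. \tag{3}$$
3. A public coin $\chi\in\{0,1\}$ equals $1$ with probability $1/\lambda$. If $\chi=1$, the clients run `FX-OTA` on the $q_k$ with $a=s/\sqrt\lambda$, producing $\tilde S$. Otherwise they are silent.

*d) The server's filter.* The decoder takes side information $\theta\in\mathbb B$. With $\tau=\sigma^2/(KB\sqrt d)$, define the cap
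$$F=\{x\in\mathcal X:\langle\theta,x\rangle\le\min_{y\in\mathcal X}\langle\theta,y\rangle+\tau\}.$$
Let $\mathbf R^*$ maximize $\ln\det(\mathbf I+\lambda^6\mathbf R)$ over the compact convex set
$$\mathcal M=\{\mathbf R:0\preceq\mathbf R\preceq\mathbf I,\ w(\mathbf RF)\le\lambda^{-12}\sqrt d\},$$
and put $\mathbf A=(\mathbf I+\lambda^6\mathbf R^*)^{-1}$. Roughly, $\mathbf A$ keeps the directions in which $F$ is wide.

*e) Decoding.* Given the message of $q$, the server finds the point $q_0$ of that colour nearest to $\theta$. It then computes
$$\tilde q=q_0+\frac1m\mathbf\Gamma^\top\big(b(q)-b(q_0)\big),\qquad \hat q=\arg\min_{q'}\Big\{\|\mathbf A(q'-\tilde q)\|^2+\frac{\|q'-q_0\|^2}{\lambda}\Big\},$$
where $q'$ ranges over the points of $\mathcal G$ with the received label. The second step adapts the projection estimator of [14]. The *value* of the message is $\mathbf A\hat q+(\mathbf I-\mathbf A)\tilde q$. A message that no point of $\mathcal G$ produces has value zero.

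Let $\hat S$ be the sum of the values, weighted by the received histogram. The decoded gradient is
$$\psi_\theta=\frac1K\big(S'+\hat S+\lambda\chi(\tilde S-\hat S)\big).$$
The last term is a randomized bias correction, as in [15].

*f) The optimization algorithm.* There are three phases, each of $n=\lfloor N/(3\ell)\rfloor$ rounds. The encoders are the same throughout.

1. Run PSGD with $\psi_0$ and step size $n^{-1/2}$. Let $\bar x$ be the average iterate.
2. Query $\bar x$ repeatedly. Let $\theta$ be the average of the outputs $\psi_0$, projected onto $\mathbb B$.
3. Form $F$ and $\mathbf A$ from $\theta$, and move the origin to a point of $F$. Let $\Pi_F$ be the projection onto $F$, and set $\mathbf M=d^{-1/2}(\mathbf I+\lambda(\mathbf I-\mathbf A))$ and $\eta=\sqrt{K/n}/\sigma$. Starting from $y_1=0$, query and update by
$$x_t=\mathbb E_Z\,\Pi_F(y_t+\mathbf MZ),\qquad y_{t+1}=y_t-\eta\,\psi_{\theta,t}.$$
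Output the average of these $x_t$.

Phase 3 is dual averaging with the Gaussian smoothing of [16].

**Theorem IV.3.** *Let $\lambda\ge2$ and $\mathrm{SNR}\le\min\{1,K/\lambda\}$. For large $N$, on every domain of diameter at most $D$ and every instance, `CP-OTA` achieves*
$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\ \le\ CD\sigma\sqrt{\frac{d\ln(1+\lambda)+\lambda}{N\,\mathrm{SNR}}}.$$

## V. Performance of analog schemes

A scheme is *analog* if each $\varphi_k(\cdot,U)$ is linear. Let $\mathcal E^*_{\rm analog}$ be the min-max error over such schemes.

**Theorem V.1.** *If $\mathrm{SNR}\le B^2/\sigma^2$, then $\mathcal E^*_{\rm analog}(N)\asymp D\sigma\sqrt{d\Delta/(N\,\mathrm{SNR})}$ for large $N$.*

For $\lambda<2$ we have $d\Delta\asymp d\lambda\asymp r$, so scaled transmission matches Theorem III.1. Averaging its outputs also matches Theorem III.2, since a round of $d$ channel uses has variance at most $(\sigma^2+B^2/\mathrm{SNR})/K$. Together with Section IV, this gives our main result.

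**Corollary V.2.** *For all $d$, $K$ and $0<\sigma\le B$, if $\mathrm{SNR}\le\min\{1,K/\lambda\}$, then for large $N$,*
$$\mathcal E^*(N)\asymp D\sigma\sqrt{\frac{d\ln(1+\lambda)+\lambda}{N\,\mathrm{SNR}}},\qquad \mathcal R^*(N)\asymp\sigma\sqrt{\frac{d\lambda}{N\,\mathrm{SNR}}}.$$

*Remark 2.* By Remark 1, the reduction to mean estimation needs more channel uses than the optimum by a factor of order at least $\min\{d,\lambda/\ln(1+\lambda)\}$. In this SNR range, analog schemes are order-optimal exactly when $K$ is at least of order $B^2/\sigma^2$.

## VI. Proofs

We use the following standard facts.

- If $\mathbb Ee^{\langle u,\Xi\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u$, then for any $Y$,
$$\mathbb E\|\mathbb E[\Xi\mid Y]\|^2\le2\kappa\,I(\Xi\wedge Y). \tag{4}$$
This is the Donsker–Varadhan inequality with $u=\mathbb E[\Xi\mid Y]/\kappa$; see also [10].
- If $\|\mathbf Q\|\le1$, then $w(\mathbf QF)\le w(F)$, by the Sudakov–Fernique inequality.
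- Every seminorm satisfies $\mathbb E\|Z\|_*^2\le3(\mathbb E\|Z\|_*)^2$, by the Gaussian Poincaré inequality.
- If $X$ has density proportional to $e^{-V}$ on a convex body and $\nabla^2V\succ0$, then $\mathrm{Cov}(X)\preceq\mathbb E[\nabla^2V(X)^{-1}]$. This is the Brascamp–Lieb inequality [17].

### Difficult oracles for the lower bounds

As in [1], [9], we use linear functions on the cube $\{\|x\|_\infty\le D/(2\sqrt d)\}$. A family of instances consists of a random centre $\theta$, a set $\mathcal I\subset[d]$ determined by $\theta$, and a conditional law $P_0$ of a pair $(\hat g,\Xi)$ given $\theta$. The vector $\Xi\in\{0,\pm1\}^d$ vanishes outside $\mathcal I$, and its law is invariant under sign changes of coordinates.

Draw $V$ uniformly from $\{\pm1\}^d$. Let $P_V$ have density $\prod_i(1+\delta V(i)\Xi(i))$ with respect to $P_0$. At every query the clients sample from $P_V$, and $f(x)=\langle\mathbb E_{P_V}\hat g,x\rangle$. We reveal $\theta$ to the server.

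**Lemma VI.1.** *Let $n=\mathbb E|\mathcal I|$. Suppose that, in one round under $P_0$,*
$$\mathbb E\Big\|\mathbb E\Big[\sum_k\Xi_k\,\Big|\,Y,\theta,U\Big]\Big\|^2\le b\ell .$$
*Set $\delta^2=n/(32bN)$. If $N$ exceeds a threshold depending on $n,b,d,K$, then every guess of $V$ is wrong on at least $n/4$ coordinates of $\mathcal I$ in expectation.*

*Proof.* When $dK\delta\le1$, the likelihood ratio of one round's samples differs from $1+\delta\langle V,\sum_k\Xi_k\rangle$ by at most $(dK\delta)^2$. The likelihood ratio of $Y$ is its conditional expectation under $P_0$. The rounds are independent given $V$, $\theta$ and the public randomness. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence and averaging over $V$ gives
$$I(V\wedge Y^T\mid\theta,U^T)\le2\delta^2bN+2N(dK\delta)^4\le n/8$$
for large $N$. By (4), the posterior mean $\bar V$ satisfies $\mathbb E\|\bar V\|^2\le n/4$. The expected number of errors is at least $\frac12\mathbb E\sum_{i\in\mathcal I}(1-|\bar V(i)|)$, which is at least $n/4$ by Cauchy–Schwarz. ∎

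### A. Proofs of Theorems III.1, III.2 and V.1

**Layered outliers.** Let $J=\max\{1,\lfloor\log_8\Delta\rfloor\}$ and $a_j=2^{-j}B$. We consider two laws for a vector $G=d^{-1/2}\sum_ja_j\Xi^j\in\mathbb B$.

- *Dense.* There are $J$ independent layers $\Xi^j$, each uniform on $\{\pm1\}^d$.
- *Sparse.* There are $2J$ layers. Independently in each coordinate, one uniformly chosen layer carries a uniform sign and the others are zero.

By (1) and the chain rule, for each client $k$,
$$\sum_{j\le J}I\big(\Xi^j\wedge\varphi_k(G)+Z\mid\Xi^1,\dots,\Xi^{j-1},U\big)\le\tfrac\ell2\ln(1+P).$$
We can thus fix $j\le J$ whose summands $I_1,\dots,I_K$ satisfy $\sum_kI_k\le K\ell\ln(1+P)/(2J)$. Let $\theta=d^{-1/2}\sum_{i<j}a_i\Xi^i$. This vector determines the first $j-1$ layers.

Let $\mathcal I$ be $[d]$ in the dense case and $\{i:\theta(i)=0\}$ in the sparse case. In both cases $n\ge d/2$. Given $\theta$, the coordinates of $\Xi^j$ in $\mathcal I$ are independent, symmetric, and nonzero with some probability $p$.

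In the dense case, $p=1$ and (4) holds with $\kappa=1$. In the sparse case, $p=1/(2J-j+1)$ and (4) holds with $\kappa=2/\ln(J+1)$. To see this, put $l=\ln(1/p)\ge\ln(J+1)$. Then $1+p(\cosh u-1)\le e^{u^2/l}$, because the left side is at most $e^{|u|}$ for $|u|\ge l$ and at most $1+u^2(1-p)^2/(2l^2)$ for $|u|\le l$.

Put $\epsilon=\sigma^2/(8pa_j^2)$. Since $p\ge1/(2J)$,
$$K\epsilon\le J4^{J-1}/\Delta\le\max\{1,1/\Delta\},$$
and in particular $\epsilon\le1$. Under $P_0$, a client is an *outlier* with probability $\epsilon$, and then draws $(\hat g,\Xi)$ as a fresh copy of $(G,\Xi^j)$ given $\theta$. Otherwise $(\hat g,\Xi)=(\theta,0)$. Under every $P_V$ we have $\mathbb E\|\hat g-\theta\|^2\le\frac43\epsilon pa_j^2\le\sigma^2$, so the instances are admissible.

Condition additionally on the set $O$ of outliers and apply Cauchy–Schwarz. For $k\in O$, the output $Y$ equals $\varphi_k(G)+Z$ plus a conditionally independent vector. Hence (4) gives
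$$\mathbb E\Big\|\mathbb E\Big[\sum_k\Xi_k\Big|Y,\theta,U\Big]\Big\|^2\le\mathbb E\Big[|O|\sum_{k\in O}2\kappa I_k\Big]\le2\kappa\epsilon(1+K\epsilon)\sum_kI_k .$$
So Lemma VI.1 applies with $b=\kappa K\epsilon(1+K\epsilon)\ln(1+P)/J$. Its threshold is uniform over protocols, as $j$ takes finitely many values.

For $i\in\mathcal I$, the $i$th coordinate of the gradient is $\theta(i)+\gamma V(i)/\sqrt d$, where $\gamma=\epsilon pa_j\delta$. Substituting the value of $\delta$,
$$\gamma^2\ge\frac{c\,\sigma^2d}{KN\ln(1+P)}\cdot\frac{pJ}{\kappa}\min\{1,\Delta\}. \tag{5}$$

**Estimation.** In the dense case, the last factor of (5) is $J\min\{1,\Delta\}\ge c\lambda$. Guess $V$ by the signs of the estimate minus $\theta$. Each wrong sign costs at least $\gamma^2/d$, so $\mathcal R^*(N)^2\ge\gamma^2/4$. This proves Theorem III.2.

**Optimization, first term.** In the sparse case, the last factor of (5) is at least $\frac14\ln(J+1)\min\{1,\Delta\}\ge c\ln(1+\lambda)$. Guess $V$ by the signs of $-\hat x$. Since $\theta$ vanishes on $\mathcal I$, each wrong sign there costs at least $\gamma D/(2d)$. Thus $\mathcal E^*(N)\ge\gamma D/16$.

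**Optimization, second term.** For $\Delta<8$ this term is at most a constant times the first, so let $\Delta\ge8$. Take $\theta=0$, $\mathcal I=\{1\}$ and $\epsilon=\sigma^2/B^2=1/(K\Delta)$. Let $g_0=B\mathbf 1/\sqrt d$ and $\hat g=\Xi(1)g_0$, where $\Xi(1)=\pm1$ with probability $\epsilon/2$ each and is zero otherwise.

Given $U$, let $e_k=\sum_\pm\|\varphi_k(\pm g_0)-\varphi_k(0)\|^2$. By (1), $\mathbb Ee_k\le8\ell P$. Call client $k$ *loud* if $e_k>\frac12\ln\Delta$. The sum of $\Xi_k(1)$ over loud clients has second moment at most $2\epsilon\sum_ke_k/\ln\Delta$.

For any other client, let $p_+,p_-,p_0$ be the densities of $\varphi_k(\hat g)+Z$ for the three values of $\hat g$. Two unit-covariance Gaussians at distance $u$ have $\chi^2$ divergence $e^{u^2}-1$. Therefore, given $U$,
$$\mathbb E\big(\mathbb E[\Xi_k(1)\mid Y]\big)^2\le\frac{\epsilon^2}{4(1-\epsilon)}\int\frac{(p_+-p_-)^2}{p_0}\le\epsilon^2(e^{e_k}-1)\le\epsilon^2e_k\sqrt\Delta .$$
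By Cauchy–Schwarz, these clients together contribute at most $K\epsilon^2\sqrt\Delta\sum_ke_k\le\epsilon\sum_ke_k/\ln\Delta$.

Lemma VI.1 now applies with $b=48K\epsilon P/\ln\Delta$. The gradient is $\gamma V(1)\mathbf 1/\sqrt d$ with $\gamma=B\epsilon\delta$, so $\gamma^2\ge c\sigma^2\lambda/(KNP)$. Guessing $V(1)$ by the sign of $-\langle\mathbf 1,\hat x\rangle$ gives $\mathcal E^*(N)\ge\gamma D/8$. This proves Theorem III.1.

**Analog schemes.** The upper bound in Theorem V.1 is (2). For the lower bound, note that a linear encoder obeying (1) uses power at most $P\sigma^2/B^2$ on inputs of norm at most $\sigma$. Apply Theorem III.1 with $(B,P)$ replaced by $(\sigma,P\sigma^2/B^2)$. For those parameters $r\ge cd/K$, which gives the claim. ∎

### B. Proofs of Lemma IV.1 and Theorem IV.2

The length is $d+2n$, and the energy bound follows from $\|z\|^2\le4n$.

The sum of the transmitted lattice points lies in $\mathcal L$. The decoding error is therefore the lattice point $100(v,\mathbf Hv+v')$ nearest to the noise. It is symmetric and independent of the inputs, so the estimate is unbiased.

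A lattice point $u$ is closer to the noise than the origin with probability at most $e^{-\|u\|^2/8}$. For $v\ne0$, the vector $\mathbf Hv\bmod1$ is uniform. Summing over $v'$ and averaging over $\mathbf H$ gives
$$\mathbb E\|v\|^2\le\Big(\frac{\pi}{1250}\Big)^{n/2}\sum_{v\in\mathbb Z^n}\|v\|^2e^{-1250\|v\|^2}\le\Big(\frac{\pi}{1250}\Big)^{n/2}2^n\le4^{-n}.$$
The digit errors thus contribute at most $(a^2/d)\,4^{J+1}\mathbb E\|v\|^2\le a^2$. The independent noise on the sum of the vectors $e$ contributes $a^2$. This proves the lemma.

For the theorem, take $a=s$ and pad each round to length $\ell=\lceil Cd\lambda/P\rceil$. This is long enough because $P\le1$, and it satisfies (1). Each round gives an unbiased gradient estimate with variance at most $3\sigma^2/K$. Average the $\lfloor N/\ell\rfloor$ rounds. ∎

### C. The geometry of the compander

The first-order condition for $\mathbf R^*$ reads $\mathrm{tr}(\mathbf A\mathbf R)\le\mathrm{tr}(\mathbf A\mathbf R^*)$ for $\mathbf R\in\mathcal M$. Since $\mathbf I-\mathbf A=\lambda^6\mathbf A\mathbf R^*$ and $0\preceq\mathbf A\preceq\mathbf I$,
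$$\mathrm{tr}(\mathbf A\mathbf R)\le\lambda^{-6}d\quad(\mathbf R\in\mathcal M),\qquad w((\mathbf I-\mathbf A)F)\le\lambda^{-6}\sqrt d. \tag{6}$$

The next lemma converts small variance into small width.

**Lemma VI.2.** *Let $X$ have density $\mu\propto e^{-V}$ on a convex body in $\mathbb R^d$, with $V$ convex and $\min V=0$. Let $E\subset\{V\le3d\}$ be compact with diameter at most $2$. If $\|\mathbf Q\|\le1$, $0<\alpha\le\frac12$ and $\mathrm{tr}\,\mathrm{Cov}(\mathbf QX)\le\alpha^2$, then $w(\mathbf QE)^2\le50\alpha d$.*

*Proof.* Take $Z$ independent of $X$, and let $x_Z\in E$ maximize $\langle Z,\mathbf Qx\rangle$. Put $X'=(1-\alpha)X+\alpha x_Z$. By convexity, $V(X')\le V(X)+3\alpha d$. The density of $X'$ given $Z$ is therefore at most $(1-\alpha)^{-d}e^{3\alpha d}\mu\le e^{5\alpha d}\mu$. It follows that $I(Z\wedge X')\le5\alpha d$.

Also, $\mathrm{tr}\,\mathrm{Cov}(\mathbf QX')\le5\alpha^2$. By Cauchy–Schwarz and (4),
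$$\alpha\,w(\mathbf QE)=\mathbb E\big\langle\mathbb E[Z\mid X'],\mathbf Q(X'-\mathbb EX')\big\rangle\le\sqrt{10\alpha d\cdot5\alpha^2}.\qquad∎$$

We now prove the key property of $\Psi$. Although the labels do not depend on $\theta$, the points sharing a label form a narrow set after filtering by $\mathbf A$, for every $\theta$ and at every scale.

**Lemma VI.3.** *Let $q\in\mathcal G$ and $h\in\mathcal H$ with $h\ge\|q-\theta\|$. There is a compact set $\mathcal N\ni0$ with $w(\mathbf A\mathcal N)^2\le50d/\lambda^3$ that contains $(q'-q)/(h+\|q'-q\|)$ for every $q'$ with the same label as $q$.*

*Proof.* Let $\Lambda$ be the function with $\Lambda(0)=0$ and
$$\nabla\Lambda(y)=d\big(c_h(q)-c_h(q+hy)\big),\qquad\nabla^2\Lambda(y)=d^2\,\Sigma_h(q+hy).$$
Up to an affine term, it is the log-partition function at $q+hy$. It is convex and nonnegative. Define
$$\mathcal N=\{y:\|y\|\le1,\ \Lambda(y)\le\nu d\}.$$

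*Membership.* Let $y=(q'-q)/(h+\|q'-q\|)$, so that $q+hy$ lies on the segment from $q$ to $q'$. Each $-c_{h'}$ is the gradient of a convex function, so $\langle c_{h'}(q)-c_{h'}(q'),y\rangle\ge0$ for all $h'\in\mathcal H$. Therefore
$$\Lambda(y)\le\langle\nabla\Lambda(y),y\rangle\le d\langle c_h(q)-c_h(q'),y\rangle\le d\langle\Psi(q)-\Psi(q'),y\rangle\le\nu d .$$

*Curvature.* For $\|y\|\le1$, put $g=q+hy$ and $\mathbf R(y)=(\mathbf I+d\,\Sigma_h(g)/\nu)^{-1}$. We claim that $\mathbf R(y)\in\mathcal M$.

We have $\|g-\theta\|\le2h$ and $\tau\le s\le h$. Hence $\langle g,x-x'\rangle\le3h$ for $x\in F$ and $x'\in\mathcal X$. So on $F$, the potential $d\langle g,x\rangle/h$ is within $3d$ of its minimum over $\mathcal X$. Moreover, $\mathrm{tr}(\mathbf R(y)\Sigma_h(g)\mathbf R(y))\le\nu$. Lemma VI.2 gives
$$w(\mathbf R(y)F)^2\le50\sqrt\nu\,d=\lambda^{-24}d,$$
which proves the claim.

*Width.* Let $X$ have density proportional to $e^{-V}$ on the unit ball, where $V(y)=\Lambda(y)/\nu+d\|y\|^2/2$. Then $\nabla^2V(y)^{-1}=\mathbf R(y)/d$. By the Brascamp–Lieb inequality, $\mathbf A^2\preceq\mathbf A$, and (6),
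$$\mathrm{tr}\,\mathrm{Cov}(\mathbf AX)\le\frac1d\,\mathbb E\,\mathrm{tr}(\mathbf A\mathbf R(X))\le\lambda^{-6}.$$
Since $\min V=0$ and $V\le3d/2$ on $\mathcal N$, Lemma VI.2 with $\alpha=\lambda^{-3}$ finishes the proof. ∎

### D. The error in one round

**Lemma VI.4.** *Fix $q\in\mathcal G$, and put $u=\|q-\theta\|$ and $\zeta=\tilde q-q$. If $u\le2s$, then $\tilde q=\hat q=q$. In all cases,*
$$\mathbb E\,\zeta\zeta^\top\preceq\frac{C\lambda u^2}{d}\,\mathbf I,\qquad\mathbb E\|\mathbf A(\hat q-q)\|^2\le\frac{Cu^2}{\lambda}.$$

*Proof.* Let $z=q-q_0$, so that $\|z\|\le2u$. If $z=0$, then $\tilde q=\hat q=q$. Otherwise $\|z\|>4s$ by the colouring, and hence $u>2s$. Assume this case.

*The sketch.* The vector $\omega'=(\mathbf\Gamma q_0/s+\omega)\bmod1$ is uniform and independent of $\mathbf\Gamma$, and
$$b(q)-b(q_0)=s\lfloor\mathbf\Gamma z/s+\omega'\rfloor.$$
Given $\mathbf\Gamma$, this vector has mean $\mathbf\Gamma z$ and independent coordinates of variance at most $s^2/4$. We also have $\mathbf\Gamma\mathbf\Gamma^\top=d\mathbf I$, $\mathbb E\mathbf\Gamma^\top\mathbf\Gamma=m\mathbf I$ and $\mathrm{Var}\|\mathbf\Gamma z\|^2\le2m\|z\|^4$.

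It follows that the component of $\zeta$ along $z$ has second moment at most $3\|z\|^2/m$. The component in $z^\perp$ is spherically symmetric there and has second moment at most $2d\|z\|^2/m$. Comparing each with the corresponding component of $Z$, and using Jensen's inequality, we get for every seminorm
$$\mathbb E\|\zeta\|_*^2\le\frac{14\|z\|^2}{m}\,\mathbb E\|Z\|_*^2\le\frac{56\lambda u^2}{d}\,\mathbb E\|Z\|_*^2. \tag{7}$$
The seminorms $|\langle v,\cdot\rangle|$ give the first bound of the lemma.

*The projection.* Choose $h\in\mathcal H$ with $u\le h<2u$, and take $\mathcal N$ from Lemma VI.3. Put $\|v\|_*=\max_{y\in\mathcal N}|\langle v,\mathbf A^2y\rangle|$. Since $0\in\mathcal N$, we have $\mathbb E\|Z\|_*\le2w(\mathbf A\mathcal N)$. So (7) yields $\mathbb E\|\zeta\|_*^2\le Cu^2/\lambda^2$.

Let $e=\hat q-q$. Compare the decoder's objective at $\hat q$ and at $q$, using $\|e+z\|^2\ge\|e\|^2/2-\|z\|^2$. This gives
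$$\|\mathbf Ae\|^2\le2(h+\|e\|)\|\zeta\|_*+\frac{2\|z\|^2-\|e\|^2/2}{\lambda}\le2h\|\zeta\|_*+2\lambda\|\zeta\|_*^2+\frac{2\|z\|^2}{\lambda}.$$
Taking expectations proves the second bound. ∎

From here on, constants in $O(\cdot)$ may depend on $d,K,B,\sigma,L,D$. They do not depend on $N$, $\theta$, the domain or the instance.

**Lemma VI.5.** *At any query $x$, the error $\xi=\psi_\theta-\nabla f(x)$ has mean zero and fourth moment $O(1)$. If $\|\nabla f(x)-\theta\|\le\sigma$, then for every $0\preceq\mathbf Q\preceq\mathbf I$,*
$$\mathbb E\,\xi^\top\mathbf Q\xi\le\frac{C\sigma^2}{K}\big(1+\mathrm{tr}(\mathbf M\mathbf Q\mathbf M)\big).$$

*Proof.* With $S=\sum_kq_k$,
$$K\xi=\sum_k(\hat g_k-\nabla f(x))+\frac{sZ}{\sqrt d}+\lambda\chi(\tilde S-S)+(1-\lambda\chi)(\hat S-S).$$
The coin $\chi$ is independent of $\hat S-S$, so all four terms have mean zero. Each term is bounded by $O(1)$ times one plus the norm of the channel noise in the three segments. This gives the fourth moment.

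The first three terms have second moments at most $s^2$, $s^2$ and $2s^2$, and $\mathbb E(1-\lambda\chi)^2\le\lambda$. It remains to analyze
$$\hat S-S=e_0+\mathbf A\sum_k(\hat q_k-q_k)+(\mathbf I-\mathbf A)\sum_k\zeta_k,$$
where $e_0$ comes from histogram errors. Every message value has norm at most $5\lambda B$. By (3), $\mathbb E\|e_0\|^2\le25\lambda^2B^2/M\le s^2/\lambda$.

By Lemma VI.4, client $k$ contributes to the two sums only if $\|q_k-\theta\|>2s$. In that case $\|\hat g_k-\theta\|>s$ and $\|q_k-\theta\|\le2\|\hat g_k-\theta\|$. Define
$$W=\sum_k\|\hat g_k-\theta\|\,\mathbb 1\{\|\hat g_k-\theta\|>s\}.$$
Since $\sum_k\mathbb E\|\hat g_k-\theta\|^2\le2s^2$, we have $\mathbb EW\le2s$. By independence, $\mathrm{Var}\,W\le2s^2$. Thus $\mathbb EW^2\le6s^2$.

Conditioning on the samples and applying Minkowski's inequality with Lemma VI.4 gives
$$\mathbb E\Big\|\mathbf A\sum_k(\hat q_k-q_k)\Big\|^2\le\frac{Cs^2}{\lambda},\qquad\mathbb E\Big(\sum_k\zeta_k\Big)\Big(\sum_k\zeta_k\Big)^{\!\top}\preceq\frac{C\lambda s^2}{d}\,\mathbf I .$$
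Collecting the terms,
$$K^2\,\mathbb E\,\xi^\top\mathbf Q\xi\le Cs^2\Big(1+\frac{\lambda^2}{d}\,\mathrm{tr}\big(\mathbf Q(\mathbf I-\mathbf A)^2\big)\Big).$$
Finally, $\lambda^2(\mathbf I-\mathbf A)^2/d\preceq\mathbf M^2$ and $s^2=K\sigma^2$. ∎

### E. Proof of Theorem IV.3

**Normalization.** Restricting to the affine hull of $\mathcal X$ and projecting the gradients can only lower $d$, so assume that $\mathcal X$ has interior. By John's theorem, in suitable orthonormal coordinates $\mathcal X$ lies between a centred ellipsoid with semi-axes $a_i$ and its $d$-fold dilate.

Let $\mathbf W=\mathrm{diag}(\min\{1,da_i/D\})$. Then $\mathbf W^{-1}\mathcal X$ contains a ball of radius $D/d$. Its projections onto the unchanged and the stretched coordinates have diameters at most $D$ and $2D$. The substitution $x=3D\mathbf Wx'$ thus gives the normalization of Section IV-B. It replaces $(B,\sigma,L)$ by $(3DB,3D\sigma,9D^2L)$ and preserves $\lambda$.

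**Resources.** For every input, the expected energy in a round is at most $d+C\ln M+Cd\le Cr$. The number of channel uses is at most $C(Kr+d\lambda)$. Since $r\ge d$ and $\mathrm{SNR}\le\min\{1,K/\lambda\}$, a round of length $\ell=\lceil CKr/\mathrm{SNR}\rceil$ accommodates all three segments and satisfies (1). It remains to prove that the error is at most $C\sigma/\sqrt{Kn}$.

**Gradients at nearly optimal points.** Fix a minimizer $x^*$, and write $\mathrm{gap}(x)=f(x)-f(x^*)$. Suppose that $\mathrm{gap}(x)\le\varepsilon\le1$, and put $v=\nabla f(x)-\nabla f(x^*)$. The convex function
$$\phi(y)=\mathrm{gap}(y)-\langle\nabla f(x^*),y-x^*\rangle$$
satisfies $0\le\phi(y)\le L\|y-x^*\|^2/2$, $\phi(x)\le\varepsilon$ and $\nabla\phi(x)=v$.

Let $y\in\mathcal X$. Smoothness and $\phi(x+\sqrt\varepsilon(y-x))\ge0$ give
$$\langle v,y-x\rangle\ge-(1+L)\sqrt\varepsilon .$$
With $a=\varepsilon^{1/4}$, convexity gives
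$$La^2/2\ge\phi(x^*+a(y-x^*))\ge(1-a)\langle v,x^*-x\rangle+a\langle v,y-x\rangle .$$
Using the first inequality at $x^*$, we get $\langle v,y-x\rangle\le2(1+L)\varepsilon^{1/4}$. Since $\mathcal X$ contains a ball of radius $1/(3d)$, it follows that $\|v\|=O(\varepsilon^{1/4})$. So there is $\varepsilon_0$ with $1/\varepsilon_0=O(1)$ such that
$$\mathrm{gap}(x)\le\varepsilon_0\ \Longrightarrow\ \|\nabla f(x)-\nabla f(x^*)\|\le\tau/3. \tag{8}$$

**Phases 1 and 2.** The usual analysis of PSGD gives
$$\mathrm{gap}(\bar x)\le\frac1{2\sqrt n}+\frac1{2n^{3/2}}\sum_t\|\psi_{0,t}\|^2-\frac1n\sum_t\langle\xi_t,x_t-x^*\rangle .$$
By Lemma VI.5, the right side has second moment $O(1/n)$, and so does $\|\theta-\nabla f(\bar x)\|$. By Chebyshev's inequality and (8), $\|\theta-\nabla f(x^*)\|\le2\tau/3$ outside an event of probability $O(1/n)$. That event adds $O(1/n)$ to the expected error, since every gap is at most $B$.

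Fix a $\theta$ satisfying this bound. As $x^*$ minimizes $\langle\nabla f(x^*),\cdot\rangle$ on $\mathcal X$, we have $x^*\in F$. By (8), $\mathrm{gap}(x)\le\varepsilon_0$ implies $\|\nabla f(x)-\theta\|\le\tau\le\sigma$.

**Phase 3.** Define
$$\Phi(y)=\mathbb E\max_{x\in F}\big\{\langle y+\mathbf MZ,x\rangle-\|x\|^2/2\big\},$$
so that $x_t=\nabla\Phi(y_t)$. By (6), $w(\mathbf MF)\le1+\lambda^{-5}\le2$. Hence $\Phi(0)\le2$. Also $\Phi(y)\ge\langle y,x^*\rangle-\frac12$.

Because $\Pi_F$ is $1$-Lipschitz and $\|\mathbf M^{-1}\|\le\sqrt d$, the Hessian $\mathbf Q=\nabla^2\Phi(y)$ satisfies $0\preceq\mathbf Q\preceq\mathbf I$, and the third derivatives of $\Phi$ are $O(1)$. Gaussian integration by parts gives $\mathbf Q\mathbf M=\mathbb E[\Pi_F(y+\mathbf MZ)Z^\top]$. Consequently,
$$\mathrm{tr}(\mathbf M\mathbf Q\mathbf M)\le w(\mathbf MF)\le2,\qquad v^\top\mathbf Qv\le\sqrt d\,\|v\|\max_{x\in F}|\langle v,x\rangle| .$$

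Suppose that $\mathrm{gap}(x_t)\le\varepsilon_0$, and take $v=\nabla f(x_t)$. Since $0\in F$, the maximum above is at most $2\tau$, so $v^\top\mathbf Qv\le2\sigma^2/K$. Lemma VI.5 then bounds the conditional expectation of $\psi_{\theta,t}^\top\mathbf Q\psi_{\theta,t}$ by $C\sigma^2/K$. If instead $\mathrm{gap}(x_t)>\varepsilon_0$, that expectation is $O(1)$, and hence $O(\mathrm{gap}(x_t))$.

Let $R=\sum_{t\le n}\mathbb E\,\mathrm{gap}(x_t)$. Expand $\Phi(y_{t+1})$ around $y_t$ to second order, take expectations, and sum over $t$. This gives
$$\eta R\le\eta\sum_t\mathbb E\langle\nabla f(x_t),x_t-x^*\rangle\le\frac52+\frac{Cn\eta^2\sigma^2}{K}+O(\eta^2R)+O(n\eta^3).$$
Here $n\eta^2\sigma^2/K=1$ and $\eta\to0$ as $n\to\infty$. So $\eta R\le C$ for large $n$, which means $R/n\le C\sigma/\sqrt{Kn}$. Convexity of $f$ transfers this bound to the average iterate. ∎

## VII. Conclusion

We have determined the min-max rates of optimization and of gradient estimation over the Gaussian MAC at low SNR, up to universal constants, for every dimension, number of clients and ratio $B/\sigma$. Estimation pays for the logarithm of the dynamic range in every coordinate. Optimization pays for it once, plus an iterated logarithm per coordinate, on every convex domain.

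Three limitations remain. Our lower bounds hold at every SNR, but `CP-OTA` is shown to match them only for $\mathrm{SNR}\le\min\{1,K/\lambda\}$. The results concern large $N$, and we have not optimized the threshold. Finally, `CP-OTA` needs to know $\sigma$ and is not computationally efficient. An efficient version, and the corresponding rate at high SNR, are open.
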